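\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{geometry}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}

\title{Mixed Sub-fractional Brownian Motion and Scaling Limits of Linear Hawkes Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We answer the question whether the mixed sub-fractional Brownian motion is a scaling limit of linear Hawkes processes. For $H>1/2$ we construct a one-type Hawkes process with constant mean rate whose normalized covariance is exactly that of this motion. We prove that it is unique and that it converges to the motion. Its kernel depends on both time variables, and its branching ratio increases to $1$. We then show that the usual convolution kernels cannot give this limit for any $H\neq1/2$, as long as the number of types is bounded, the baselines are deterministic and the initial history is empty. For nonnegative combinations of the counts we exclude convergence in law on every interval $[0,\tau]$, with no moment assumption. For signed combinations we exclude locally uniform convergence of the covariances on the half-line. We also obtain the mixed fractional Brownian motion with $H>1/2$ as a limit of stationary nearly unstable Hawkes processes.
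\end{abstract}

\section{Introduction}

A fractional model in finance is more convincing when it can be derived from the behaviour of individual orders. For rough volatility this was done by Jaisson and Rosenbaum \cite{JR16} and by El Euch, Fukasawa and Rosenbaum \cite{EFR18}, who obtained rough diffusions from nearly unstable Hawkes processes with heavy tails. More general results of this kind are due to Szymanski and Xu \cite{SX25}. Gaussian limits are known as well. Gao and Zhu \cite{GZ18} treated stationary processes with a large baseline, and Horst and Xu \cite{HX24} found limits of Riemann-Liouville type for critical processes. Recently, Muhle-Karbe et al. \cite{MORS26} related a Hawkes model of order flow to the mixed fractional Brownian motion of Cheridito \cite{Ch01}.

These works start from a kernel and compute the limit. Cai, Wang and Xiao \cite[Remark 1]{CWX} asked the inverse question for the mixed sub-fractional Brownian motion (msfBm for short) $\xi=W+S^H$. Here $W$ is a Brownian motion and $S^H$ is an independent sub-fractional Brownian motion (sfBm), the process introduced by Bojdecki, Gorostiza and Talarczyk \cite{BGT04}. Like the rough models, $\xi$ has a Volterra representation, which comes from the fundamental martingale of \cite{CCK}. Is it also the scaling limit of an unstable Hawkes process?

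For $H>1/2$ it is, provided that the kernel may change with the age of the process. We show that the Wiener-Hopf equation of the fundamental martingale is solved by the escape probability of an explicit Markov chain. Taking this escape probability as the baseline and the entrance law of the chain as the kernel, we obtain a Hawkes process which has the covariance of $\xi$ before any limit is taken (Theorem \ref{th: canonical}). A necessary and sufficient condition for its Gaussian limit is given in Theorem \ref{th: fclt}. The limit of the kernel at large times is a critical convolution kernel, and it produces the mixed fractional Brownian motion (Theorem \ref{th: mfbm}).

Why not a convolution kernel for $\xi$ itself, as in \cite{JR16} and \cite{EFR18}? One might hope that several types of events and well chosen time-dependent baselines would be enough. We prove that they are not. Theorem \ref{th: class} describes the Gaussian processes, started at zero and with continuous covariance, which arise from the counts of such models with empty initial history and a bounded number of types. Theorem \ref{th: nogo} shows that neither the msfBm nor the sfBm is among them when $H\ne1/2$. No stability, tail or moment condition is imposed. The obstruction is a pole of the double Laplace transform of the covariance, which appears only after analytic continuation around the origin.

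Several ingredients are classical. Bacry and Muzy \cite{BM16} showed that the kernel of a stationary Hawkes process solves a Wiener-Hopf equation built from its covariance. In the inverse problem the difficulty is to show that the solution, and the corresponding baseline, are nonnegative. For this we use the principle, going back to Dynkin \cite{Dy80}, that a Gaussian field whose covariance is a Green function is predicted by hitting distributions. Hawkes processes with time-dependent kernels appear in \cite{RSS16}, and the long memory of critical stationary Hawkes processes was found by Br\'emaud and Massouli\'e \cite{BM01}.

Section \ref{sec: pre} introduces the processes and solves the Wiener-Hopf equation. The Hawkes approximation of the msfBm is presented in Section \ref{sec: positive}, and convolution kernels are the subject of Section \ref{sec: negative}. The longer proofs are in the Appendix.

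\section{Preliminaries}\label{sec: pre}

\subsection{Mixed sub-fractional Brownian motion}

The sfBm with index $H\in(0,1)$ is the centred Gaussian process with covariance
\begin{equation}\label{eq: RH}
R_H(t,s)=t^{2H}+s^{2H}-\tfrac12\left(|t-s|^{2H}+(t+s)^{2H}\right),\qquad t,s\ge0,
\end{equation}
so the msfBm has covariance $t\wedge s+R_H(t,s)$. Put
$$
\gamma(t)=H(2H-1)|t|^{2H-2},\qquad K(t,s)=\gamma(t-s)-\gamma(t+s),\qquad V(t)=t+t^{2H}.
$$
Off the diagonal $\partial_t\partial_sR_H=K$, which is negative when $H<1/2$. When $H>1/2$ we have $R_H(t,s)=\int_0^t\int_0^sK$, and $\gamma$ has the Fourier transform $c_H|x|^{1-2H}$ with $c_H=\Gamma(2H+1)\sin(\pi H)$. In this case the fundamental martingale of \cite{CCK} and \cite{CWX} is $\int_0^tg(s,t)d\xi_s$, where
\begin{equation}\label{eq: WH g}
g(s,t)+\int_0^tK(s,r)g(r,t)dr=1,\qquad 0<s\le t.
\end{equation}
Since $K$ is positive semidefinite, \eqref{eq: WH g} has at most one bounded solution.

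We identify kernels with integral operators and write $A^*$ for the adjoint and $I$ for the identity. We put $\check f(t)=f(-t)$. The letter $C$ denotes a constant which may change from line to line.

\subsection{Hawkes processes and their covariance}

\begin{defn}\label{def: Hawkes}
A Hawkes process with $d$ types is a counting process $N=(N^1,\dots,N^d)$ on $[0,\infty)$ with $N_0=0$, no common jumps, and intensities
$$
\lambda^i_t=\mu_i(t)+\sum_{j=1}^d\int_{(0,t)}\varphi_{ij}(t,s)dN^j_s .
$$
The baselines $\mu_i\ge0$ are deterministic and locally integrable. The kernels are deterministic, vanish for $s\geq t$, and satisfy $0\le\varphi_{ij}(t,s)\le\bar\varphi(t-s)$ for some locally integrable $\bar\varphi$. We call $N$ \emph{homogeneous} if each $\varphi_{ij}(t,s)$ is a function of $t-s$. The baselines of a homogeneous process may still depend on time.
\end{defn}

We use the cluster construction of Hawkes and Oakes \cite{HO74}. Immigrants of type $j$ arrive at rate $\mu_j$, and an individual of type $j$ born at time $s$ has children of type $i$ at rate $\varphi_{ij}(t,s)$. All these Poisson processes are independent.

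The resolvent $\psi=\sum_{r\ge1}\varphi^r$ is dominated on $[0,T]$ by an integrable function of $t-s$, because $d\int_0^Te^{-bt}\bar\varphi(t)dt<1$ for large $b$. Hence the mean intensity $m=(I+\psi)\mu$ is locally integrable, and the processes $M^i_t=N^i_t-\int_0^t\lambda^i_sds$ are orthogonal martingales with finite second moments. The following representation is standard (see \cite{BDHM13}).

\begin{lem}\label{lem: mart}
Let $f=(f_i)$ be bounded with compact support, and let $F=(I+\psi^*)f$. Then
$$
\sum_i\int f_idN^i-\E\sum_i\int f_idN^i=\sum_j\int F_jdM^j ,
$$
and this variable has variance $\sum_j\int F_j(v)^2m_j(v)dv$.
\end{lem}
\begin{proof}
The function $F$ is bounded with compact support, and $F-\varphi^*F=f$. Inserting the formula for $\lambda$ gives $\sum_j\int F_jdM^j=\sum_i\int f_idN^i-\sum_j\int F_j\mu_jdt$. The left side is centred, and its variance is given by the isometry for martingale integrals.
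\end{proof}

In particular, for $Y=\sum_ic_iN^i$ we have
\begin{equation}\label{eq: cov}
\Cov(Y_t,Y_s)=\sum_{j=1}^d\int_0^{t\wedge s}\Psi_j(t,v)\Psi_j(s,v)m_j(v)dv,\qquad
\Psi_j(t,v)=c_j+\sum_ic_i\int_v^t\psi_{ij}(r,v)dr.
\end{equation}
The lemma and its proof also apply to a stationary one-type Hawkes process on $\R$ whose kernel has integral less than $1$. In that case $F\in L^1(\R)\cap L^\infty(\R)$.

\subsection{A Markov chain associated with the msfBm}

In this subsection $H>1/2$. Let $p$ be the probability density with Fourier transform
$$
\hat p(x)=\frac{c_H}{c_H+|x|^{2H-1}} .
$$
This is the Linnik law, that of a symmetric stable process at an independent exponential time. It is a mixture of centred normal laws, so $p$ is even and decreases strictly to $0$ on $(0,\infty)$.

Let $h$ be the density of the first ladder height of the random walk with step density $p$. For a symmetric walk with a density, $\int_0^\infty h=1$ and the Wiener-Hopf factorization reads
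\begin{equation}\label{eq: ladder}
|1-\hat h|^2=1-\hat p
\end{equation}
(see \cite[XII.2 and XVIII.3]{Fe71}). For $0<a\le1$ put $u_a=\sum_{r\ge1}a^rh^{*r}$. We write $u=u_1$ and $U(t)=1+\int_0^tu$.

\begin{lem}\label{lem: walk}
As measures on $\R$,
\begin{equation}\label{eq: green}
\sum_{r\ge1}p^{*r}=\gamma,\qquad (\delta_0+u)*(\delta_0+\check u)=\delta_0+\gamma .
\end{equation}
The measure $\delta_0+u$ gives mass at most $U(t)$ to every interval of length $t$, and $U(t)^2\le4V(t)/t$.
\end{lem}
\begin{proof}
We test against nonnegative smooth functions with compact support, using monotone convergence in the time domain and dominated convergence for the Fourier transforms. The first identity follows from $\sum_{r\geq1}\hat p^{\,r}=c_H|x|^{1-2H}$.

For $a<1$, the measure $(\delta_0+u_a)*(\delta_0+\check u_a)$ has the transform $|1-a\hat h|^{-2}$. By \eqref{eq: ladder} this tends to $1+c_H|x|^{1-2H}$ as $a\uparrow1$. It is at most four times its limit, since $|1-\hat h|\le|1-a\hat h|+1-a\le2|1-a\hat h|$. This proves the second identity.

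The bound for intervals follows by restarting the renewal process at its first point in the interval. Finally, the function $(\delta_0+\check u)*\one_{(0,2t]}$ has squared $L^2$ norm $V(2t)$ by \eqref{eq: green}, and it is at least $U(t)$ on $(0,t]$. Thus $tU(t)^2\le V(2t)\le4V(t)$.
\end{proof}

Let $Z$ be the Markov chain on $(0,\infty)$ with transition density
$$
P(x,y)=p(x-y)-p(x+y)>0,
$$
killed with the remaining probability, which is positive. For $0<s<t$ define
\begin{equation}\label{eq: phi}
\phi(t,s)=P(t,s)+\sum_{r\ge1}\int_{(t,\infty)^r}P(t,x_1)P(x_1,x_2)\cdots P(x_r,s)\,dx,
\end{equation}
and put $\phi(t,s)=0$ for $s\ge t$. This is the density of the point at which the chain started at $t$ first enters $(0,t)$. We write
$$
\rho(t)=\int_0^t\phi(t,s)ds<1 .
$$
If $P(x,y)$ is replaced by $p(x-y)$ in \eqref{eq: phi}, the series becomes $h(t-s)$. Therefore
\begin{equation}\label{eq: dom}
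\phi(t,s)\le h(t-s),\qquad \chi(t,s):=\sum_{r\ge1}\phi^r(t,s)\le u(t-s).
\end{equation}

For a fixed $T$, let $\mathcal A$ be the set of kernels on $[0,T]^2$ which are bounded in absolute value, almost everywhere, by a multiple of $|t-s|^{2H-2}$. It is closed under composition, because one of $|t-r|$ and $|r-s|$ is at least $|t-s|/2$. Its elements are bounded operators on $L^2[0,T]$. Since $u\le\gamma$ a.e. by \eqref{eq: green}, it contains $K$, $\phi$ and $\chi$.

\begin{lem}\label{lem: WH}
The solution of \eqref{eq: WH g} is
$$
g(s,t)=\mathbf P_s\big(Z_r\notin(0,t)\text{ for all }r\ge1\big).
$$
In particular $g(t,t)=1-\rho(t)$. Moreover, on every $L^2[0,T]$,
\begin{equation}\label{eq: factor}
I+K=(I+\chi)(I+\chi^*).
\end{equation}
\end{lem}
\begin{proof}
The operator $P$ is convolution with $p$ acting on odd functions. Hence $P^r(x,y)=p^{*r}(x-y)-p^{*r}(x+y)$, and \eqref{eq: green} gives $\sum_{r\ge1}P^r(x,y)=K(x,y)$ for each $x$ and almost every $y$.

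So $Z$ makes finitely many visits to $(0,t)$. Either it makes none at the steps $r\geq1$, or there is a last one. This decomposition is \eqref{eq: WH g}. Decomposing at the first visit instead, we get
$$
K(t,s)=\phi(t,s)+\int_0^t\phi(t,r)K(r,s)dr\qquad\text{for a.e. }s<t .
$$
Thus the kernel $(I-\phi)(I+K)-I\in\mathcal A$ is supported in $\{s>t\}$. The same holds for $\phi^*$, and therefore for $(I-\phi)(I+K)(I-\phi^*)-I$. The last kernel is symmetric, so it vanishes. As $I+\chi=(I-\phi)^{-1}$, this is \eqref{eq: factor}.
\end{proof}

Formula \eqref{eq: factor} is a triangular factorization in the sense of Gohberg and Krein \cite{GK70}. What the chain adds is the positivity of $\phi$ and of $1-\rho$.

\section{Hawkes approximation of the msfBm}\label{sec: positive}

\subsection{An asymptotically critical Hawkes process}

For a real number $n>0$, let $N^{(n)}$ be the one-type Hawkes process with intensity
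\begin{equation}\label{eq: model}
\lambda_t=n\,g(t,t)+\int_{(0,t)}\phi(t,s)dN^{(n)}_s ,
\end{equation}
and let $M^{(n)}$ be its compensated martingale. By part (a) below, $\rho(t)$ is the proportion of the mean rate at time $t$ which is caused by earlier events. We call it the branching ratio at time $t$.

\begin{thm}\label{th: canonical}
Let $H\in(1/2,1)$ and $n>0$.
\begin{enumerate}[(a)]
\item For all $t,s\ge0$,
$$
\E N^{(n)}_t=nt,\qquad \Cov\big(N^{(n)}_t,N^{(n)}_s\big)=n\big(t\wedge s+R_H(t,s)\big).
$$
\item Every one-type Hawkes process with this mean and covariance has, almost everywhere, the baseline and the kernel of \eqref{eq: model}.
\item As $t\uparrow\infty$, $\phi(t,t-r)$ increases to $h(r)$ for each $r>0$, and $\rho(t)$ increases to $1$. There is $C_H\in(0,\infty)$ such that
$$
1-\rho(t)\sim C_H\,t^{1/2-H}.
$$
\end{enumerate}
\end{thm}
\begin{proof}
(a) The baseline is $n(I-\phi)1$, so the mean intensity is $n(I+\chi)(I-\phi)1=n$. The covariance follows from Lemma \ref{lem: mart} and \eqref{eq: factor}.

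(b) Let $\varphi$ and $\psi$ be the kernel and the resolvent of such a process. By Lemma \ref{lem: mart} we have $\psi+\psi^*+\psi\psi^*=K$ a.e. Thus $\varphi\le\psi\le K$, and both kernels belong to $\mathcal A$. Comparison with \eqref{eq: factor} gives
$$
(I-\phi)(I+\psi)-I=(I+\chi^*)(I-\varphi^*)-I.
$$
The two sides are supported on opposite sides of the diagonal, so both vanish. Hence $\varphi=\phi$, and the baseline is $n(I-\phi)1$.

(c) For $y,y'>-t$, the density $P(t+y,t+y')=p(y-y')-p(2t+y+y')$ increases to $p(y-y')$ as $t\uparrow\infty$. Monotone convergence in \eqref{eq: phi} gives $\phi(t,t-r)\uparrow h(r)$, and then $\rho(t)\uparrow\int h=1$.

By \eqref{eq: factor}, $(I+K)^{-1}=(I-\phi^*)(I-\phi)$. Rescaling $[0,T]$ to $[0,1]$, we find
$$
\int_0^T(1-\rho)^2dt=\big\langle1,(I+K)^{-1}1\big\rangle_{L^2[0,T]}
=T^{2-2H}\sup_{0\neq f\in L^2[0,1]}\frac{(\int f)^2}{T^{1-2H}\|f\|_2^2+\langle f,Kf\rangle}.
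$$
As $T\uparrow\infty$ the supremum increases to $\kappa=\sup_f(\int f)^2/\langle f,Kf\rangle>0$.

To see that $\kappa$ is finite, let $f_o$ and $e_o$ be the odd extensions of $f$ and $\one_{(0,1]}$. Then $\int f=\frac12\int f_oe_o$ and $\langle f,Kf\rangle=\frac{c_H}{4\pi}\int|\hat f_o|^2|x|^{1-2H}dx$. By Parseval's identity and the Cauchy-Schwarz inequality, $\kappa\le C\int|\hat e_o|^2|x|^{2H-1}dx$. This integral is finite because $|\hat e_o(x)|\le C/(1+|x|)$ and $H<1$.

Since $(1-\rho)^2$ is monotone, the monotone density theorem gives $(1-\rho(t))^2\sim(2-2H)\kappa\,t^{1-2H}$.
\end{proof}

We now let both the rate $n$ and the time scale $T$ vary, and put
\begin{equation}\label{eq: Y}
Y^{n,T}_t=\frac{N^{(n)}_{Tt}-nTt}{\sqrt{nV(T)}},\qquad
\varepsilon=\frac{V(T)}{nT^2}.
\end{equation}
The symbol $\Rightarrow$ denotes convergence in law in the Skorokhod space over $[0,\infty)$.

\begin{thm}\label{th: fclt}
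Let $H\in(1/2,1)$.
\begin{enumerate}[(a)]
\item Along any sequence $(n,T)$ with $T/V(T)\to\omega\in[0,1]$,
$$
Y^{n,T}\Rightarrow\sqrt\omega\,W+\sqrt{1-\omega}\,S^H\qquad\text{if and only if}\qquad\varepsilon\to0 .
$$
In particular, $T^{-H}(N^{(1)}_{Tt}-Tt)_{t\ge0}\Rightarrow S^H$ as $T\to\infty$.
\item As $n\to\infty$,
$$
n^{-1/2}\big(N^{(n)}_t-nt,\ M^{(n)}_t\big)_{t\ge0}\Rightarrow(\xi,B).
$$
Here $\xi$ is the msfBm, $B$ is a Brownian motion generating the same filtration as $\xi$, and
\begin{equation}\label{eq: innov}
\xi_t=\int_0^t\Big(1+\int_v^t\chi(r,v)dr\Big)dB_v .
\end{equation}
\end{enumerate}
\end{thm}

\begin{remark}
Since $\varepsilon=\Var N^{(n)}_T/(\E N^{(n)}_T)^2$, the Gaussian limit holds exactly when the count obeys the law of large numbers in $L^2$. Part (b) shows that the martingale representation of the Hawkes process converges to the innovation representation of $\xi$, which is the connection proposed in \cite{CWX}.
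\end{remark}

\subsection{The mixed fractional case}

The limiting kernel $h$ of Theorem \ref{th: canonical}(c) plays the same role for the fractional Brownian motion $B^H$.

\begin{thm}\label{th: mfbm}
Let $H\in(1/2,1)$. For $0<a<1$, let $N^{(n,a)}_t$ be the number of points in $(0,t]$ of the stationary Hawkes process on $\R$ with kernel $a\,h(t-s)$ and constant baseline $n(1-a)$. If $n\to\infty$ and $a\to1$, at any relative speed, then
$$
n^{-1/2}\big(N^{(n,a)}_t-nt\big)_{t\ge0}\Rightarrow W+B^H,
$$
where $W$ and $B^H$ are independent.
\end{thm}

\section{Homogeneous case}\label{sec: negative}

We return to processes with empty initial history, and ask which Gaussian limits are possible with convolution kernels.

\begin{defn}\label{def: limit}
Let $J$ be an interval $[0,\tau]$ or $[0,\infty)$. A process $G$ is a \emph{$d$-type homogeneous limit on $J$} if there are homogeneous Hawkes processes $N^n$ with $d$ types, weights $c^n\in[0,\infty)^d$ and deterministic functions $b_n$ such that the finite-dimensional distributions of
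$$
\sum_{i=1}^dc^n_iN^{n,i}_t-b_n(t),\qquad t\in J,
$$
converge to those of $G$.
\end{defn}

The kernels and baselines depend on $n$ in an arbitrary way, and the processes may be subcritical, critical or supercritical. Linear rescaling of time is included, since it preserves homogeneity.

For functions $k,l$ vanishing on $(-\infty,0)$ and a locally finite measure $m\geq0$ on $[0,\infty)$, write
$$
[k,l,m](t,s)=\int_{[0,\infty)}k(t-v)\,l(s-v)\,m(dv).
$$
We call the triple $(k,l,m)$ \emph{monotone} if $k$ and $l$ are nondecreasing and right-continuous on $\R$.

\begin{thm}\label{th: class}
Let $G$ be a centred Gaussian process on $[0,\infty)$ with $G_0=0$ and continuous covariance $R$.
\begin{enumerate}[(a)]
\item If $G$ is a $d$-type homogeneous limit on $[0,\infty)$, there are monotone triples such that
\begin{equation}\label{eq: class}
R=\sum_{j=1}^d[k_j,k_j,m_j].
\end{equation}
If $G$ is such a limit on $[0,4\tau]$, a representation \eqref{eq: class} holds on $[0,\tau)^2$.
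\item Conversely, if \eqref{eq: class} holds on $[0,\infty)^2$ with monotone triples, then $G$ is a $2d$-type homogeneous limit on $[0,\infty)$.
\end{enumerate}
\end{thm}

In other words, these limits are the finite sums of independent moving averages $\int_{[0,t]} k_j(t-v)dX^j_v$, where $k_j\geq0$ is nondecreasing and $X^j$ is Gaussian with independent increments. The next theorem shows that the msfBm is not of this form.

\begin{thm}\label{th: nogo}
Let $H\in(0,1)$ with $H\ne1/2$, let $\sigma\ge0$, and let $d\ge1$.
\begin{enumerate}[(a)]
\item The process $\sigma W+S^H$ is not a $d$-type homogeneous limit on any interval $[0,\tau]$, $\tau>0$.
\item Let $N^n$ be homogeneous Hawkes processes with $d$ types, and let $c^n\in\R^d$ have arbitrary signs. Then the covariances of $\sum_ic_i^nN^{n,i}$ do not converge to that of $\sigma W+S^H$ locally uniformly on $[0,\infty)^2$.
\end{enumerate}
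\end{thm}

\begin{remark}
The bound on the number of types cannot be dropped when $H>1/2$. Put $k_x(t)=(1-e^{-xt})/x$ for $t\ge0$. Writing $\gamma$ as a mixture of exponentials gives
$$
R_H=\frac{2H(2H-1)}{\Gamma(2-2H)}\int_0^\infty[k_x,k_x,dv]\,x^{2-2H}dx .
$$
Representations of this kind are well known; see \cite{CC98}, and \cite{RC26} for weighted sfBm. By quadrature, the covariance of $\xi$ is a locally uniform limit of finite sums \eqref{eq: class}. The construction in the proof of Theorem \ref{th: class}(b) then gives homogeneous processes with $d_n\to\infty$ types which converge to $\xi$ in finite-dimensional distributions.
\end{remark}

\begin{remark}
Part (b) of Theorem \ref{th: nogo} covers price models such as $N^1-N^2$. For signed weights we do not know whether convergence in law alone, or convergence on a bounded interval, is also impossible. We make no claim about nonlinear intensities, random baselines or a random initial history.
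\end{remark}

\section{Appendix}

\subsection{Proof of Theorems \ref{th: fclt} and \ref{th: mfbm}}

We treat the two models together. Let $N$ be $N^{(n)}$ or $N^{(n,a)}$, with martingale $M$ and resolvent $\psi$. In both cases the mean intensity is $n$ and $0\le\psi(t,s)\le u(t-s)$. Define $Y$ from $N$ as in \eqref{eq: Y}. In Steps 1 to 3 we assume that $\varepsilon\to0$.

\medskip
{\bf Step 1:} Moment bounds. Let $\Delta>0$, and let $F$ satisfy $\|F\|_2^2\le A$ and $\|F\|_\infty^2\le A/\Delta$. Splitting the convolution at distance $\Delta$, we get
$$
\|\gamma*F^2\|_\infty\le C\Delta^{2H-1}\|F\|_\infty^2+C\Delta^{2H-2}\|F\|_2^2\le CA\Delta^{2H-2}.
$$
We apply Lemma \ref{lem: mart} to $F^2$, using monotone convergence if its support is not compact. Together with \eqref{eq: green}, this gives
\begin{equation}\label{eq: varQV}
\Var\int F^2dN\le n\big\|(\delta_0+\check u)*F^2\big\|_2^2
\le n\|F\|_2^2\big(\|F\|_\infty^2+\|\gamma*F^2\|_\infty\big)\le CnA^2\,\frac{V(\Delta)}{\Delta^2}.
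\end{equation}

The centred count of an interval $(s,s+\Delta]$ is $\int FdM$ with $F=(I+\psi^*)\one_{(s,s+\Delta]}$. Since $0\le F\le(\delta_0+\check u)*\one_{(s,s+\Delta]}$, Lemma \ref{lem: walk} gives
\begin{equation}\label{eq: F}
\|F\|_2^2\le V(\Delta),\qquad\|F\|_\infty^2\le U(\Delta)^2\le4V(\Delta)/\Delta .
\end{equation}
By the Burkholder-Davis-Gundy inequality and \eqref{eq: varQV},
\begin{equation}\label{eq: fourth}
\E\big(N_{s+\Delta}-N_s-n\Delta\big)^4\le C\,\E\Big(\int F^2dN\Big)^2\le C\big(nV(\Delta)\big)^2\Big(1+\frac{V(\Delta)}{n\Delta^2}\Big).
\end{equation}

\medskip
{\bf Step 2:} Tightness. Let $\varepsilon\le t-s\le1$ and $\Delta=T(t-s)$. As $2H>1$, we have $V(\Delta)\le(t-s)V(T)$, and so $V(\Delta)/(n\Delta^2)\le\varepsilon/(t-s)\le1$. Therefore \eqref{eq: fourth} yields
$$
\E(Y_t-Y_s)^4\le C(t-s)^2 .
$$
The linear interpolation $\bar Y$ of $Y$ on the grid $\varepsilon\mathbb Z$ then satisfies the same bound for all $|t-s|\le1$. By Kolmogorov's criterion it is tight in $C[0,\infty)$.

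The process $Y_t+t/\sqrt\varepsilon$ is nondecreasing, so
$$
\sup_{t\le L}|Y_t-\bar Y_t|\le\sqrt\varepsilon+\max_{0\le i\le L/\varepsilon}|Y_{(i+1)\varepsilon}-Y_{i\varepsilon}| .
$$
The fourth moment of the maximum is at most $C(L/\varepsilon+1)\varepsilon^2$, which tends to $0$. Hence $Y$ is tight and its limit points are continuous.

\medskip
{\bf Step 3:} Finite-dimensional distributions. We use the martingale central limit theorem in the following form \cite[Chapter 5, \S5]{LS89}. Consider square integrable martingales starting at $0$, whose jumps are bounded by constants tending to $0$. If their terminal quadratic variations converge in probability to a constant, their terminal values converge to the centred normal law with that variance.

By \eqref{eq: F}, a fixed finite linear combination of the variables $Y_{t_i}$ and $M((0,Tt_i])/\sqrt{nT}$ equals $\int FdM$ with
$$
\|F\|_2^2\le C/n,\qquad\|F\|_\infty^2\le C/(nT)\le C\varepsilon .
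$$
The quadratic variation $\int F^2dN$ has mean $\Var\int FdM$. By \eqref{eq: varQV} with $\Delta=T$, its variance is at most $C\varepsilon$. So the combination is asymptotically normal whenever its variance converges.

\medskip
{\bf Step 4:} Identification of the limits. For $N^{(n)}$, Theorem \ref{th: canonical}(a) shows that the covariance of $Y$ is
$$
\frac{T(t\wedge s)+T^{2H}R_H(t,s)}{V(T)}\longrightarrow\omega\,(t\wedge s)+(1-\omega)R_H(t,s).
$$
This proves that $\varepsilon\to0$ is sufficient in Theorem \ref{th: fclt}(a). It is also necessary, because $Y_1\ge-\varepsilon^{-1/2}$ while the standard normal law is not bounded below.

For Theorem \ref{th: fclt}(b), take $T=1$, so that $\varepsilon=2/n$. The martingale $n^{-1/2}M^{(n)}$ has jumps $n^{-1/2}$, and its quadratic variation $N^{(n)}_t/n$ tends to $t$. By the functional martingale central limit theorem it converges to a Brownian motion $B$. Steps 2 and 3 give joint convergence to a Gaussian pair, and by Lemma \ref{lem: mart} its covariances are those implied by \eqref{eq: innov}.

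It follows that $\int fd\xi=\int(I+\chi^*)f\,dB$ for bounded $f$ with compact support. The function $f=(I-\phi^*)\one_{(0,t]}$ is supported in $[0,t]$ and gives $\int fd\xi=B_t$. So the two filtrations coincide.

For Theorem \ref{th: mfbm}, take again $T=1$. By Lemma \ref{lem: mart},
$$
n^{-1}\Cov\big(N^{(n,a)}_t,N^{(n,a)}_s\big)=\big\langle(\delta_0+\check u_a)*\one_{(0,t]},\,(\delta_0+\check u_a)*\one_{(0,s]}\big\rangle .
$$
By \eqref{eq: green}, as $a\uparrow1$ this increases to $t\wedge s+\int_0^t\int_0^s\gamma(r-v)dvdr$, which is the covariance of $W+B^H$. \qed

\subsection{Proof of Theorem \ref{th: class}}

Convergence in law does not imply convergence of covariances, since rare large clusters may dominate the variance. The first lemma removes their effect and keeps the process homogeneous.

\begin{lem}\label{lem: thin}
Let a centred Gaussian process with covariance $R$ be a $d$-type homogeneous limit on $[0,2\tau]$. Then there are monotone triples such that
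$$
R_n:=\sum_{j=1}^d[k_{nj},k_{nj},m_{nj}]\longrightarrow R\quad\text{pointwise on }[0,\tau]^2 .
$$
\end{lem}
\begin{proof}
We omit the index $n$ from $c$, $\mu$ and $\varphi$. Let $X_j(r)$ be the weighted number of births up to time $r$ in the family of an individual of type $j$ born at time $0$, including that individual. Put $X_j(r)=0$ for $r<0$. Then $\sum_ic_iN^i$ is the sum of the points $x(\cdot)$ of a Poisson process on nondecreasing paths, with intensity
$$
\Pi_n=\sum_j\int\mu_j(v)\,\mathbf P\big(X_j(\cdot-v)\in\cdot\,\big)dv .
$$

We recall the following fact \cite[Theorem 15.14]{Ka02}. If shifted compound Poisson laws with L\'evy measures $\nu_n$ converge to a normal law with covariance matrix $\Sigma$, then for every $\eta>0$ we have $\nu_n(|y|>\eta)\to0$ and $\int_{|y|\le\eta}yy^\top\nu_n(dy)\to\Sigma$.

Apply it to $y=(x(t),x(s),x(T))$, where $t,s\le T\le2\tau$. Since $0\le x(t),x(s)\le x(T)$, the function $x(t)x(s)e^{-x(T)}$ is bounded. On $\{|y|\le\eta\}$ it lies between $e^{-\eta}x(t)x(s)$ and $x(t)x(s)$. Letting $n\to\infty$ and then $\eta\to0$, we obtain
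\begin{equation}\label{eq: tilt}
R_n^T(t,s):=\int x(t)x(s)e^{-x(T)}\Pi_n(dx)\longrightarrow R(t,s).
\end{equation}

Put $q_i(r)=\E e^{-X_i(r)}$. This is a nonincreasing function with values in $(0,1]$. We claim that, on $[0,T]$, the measure $e^{-x(T)}\Pi_n(dx)$ is the cluster intensity of the Hawkes process with
\begin{equation}\label{eq: tilted model}
\text{baselines }\ q_i(T-t)\mu_i(t)\qquad\text{and kernels }\ q_i(T-t)\varphi_{ij}(t-s).
\end{equation}
Indeed, the children of an individual, marked with their own families, form a Poisson process. Up to a constant, the weight $e^{-x(T)}$ of the family is the product of the weights of these subfamilies. Weighting a Poisson process by such a product, and normalizing, multiplies its intensity by the individual weights. Hence the birth rate of children of type $i$ at time $t$ is multiplied by $q_i(T-t)$, and their families again follow the normalized weighted laws. The same factor applies to immigrants. Families are finite on $[0,T]$, so induction on the generations proves the claim.

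Thus $R_n^T$ is the covariance of the weighted count in the model \eqref{eq: tilted model}. Now let $R_n$ be the corresponding covariance for the \emph{homogeneous} model with baselines $q_i(\tau)\mu_i$ and kernels $q_i(\tau)\varphi_{ij}$. By \eqref{eq: cov} it has the form stated in the lemma.

As $c\ge0$, the covariance \eqref{eq: cov} on $[0,\tau]^2$ is a nondecreasing function of the baselines and kernels on $[0,\tau]$. For $t\in[0,\tau]$ we have
$$
q_i(2\tau-t)\le q_i(\tau)\le q_i(\tau-t).
$$
Hence $R_n^{2\tau}\le R_n\le R_n^{\tau}$ on $[0,\tau]^2$, and \eqref{eq: tilt} completes the proof.
\end{proof}

For $k,l\in L^2_{\rm loc}$, define the size of a triple by
$$
|k,l,m|_T=\|k\|_{L^2[0,T]}\,\|l\|_{L^2[0,T]}\,m([0,T]).
$$
We will use two bounds on it. For a monotone triple,
\begin{equation}\label{eq: size1}
|k,l,m|_T\le T\,k(T)\,l(T)\,m([0,T])\le T\,[k,l,m](2T,2T).
\end{equation}
For $k$ of arbitrary sign, Fubini's theorem gives
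\begin{equation}\label{eq: size2}
|k,k,m|_T\le\int_0^{2T}[k,k,m](t,t)dt .
\end{equation}
We say that kernels converge weakly if their integrals against $f_1(t)f_2(s)$ converge for all continuous $f_1,f_2$ with compact support in $[0,\infty)$.

\begin{lem}\label{lem: compact}
Suppose that $\limsup_n|k_n,l_n,m_n|_T\le D(T)<\infty$ for every $T$. Then a subsequence of $[k_n,l_n,m_n]$ converges weakly to some $[k,l,m]$ with $|k,l,m|_T\le D(T+1)$. If $k_n=l_n$ we can take $k=l$. If the triples are monotone we can take a monotone limit.
\end{lem}
\begin{proof}
For $f_1,f_2$ supported in $[0,T]$, the integral in question equals
\begin{equation}\label{eq: test}
\int\Big(\int k_n(r)f_1(r+v)dr\Big)\Big(\int l_n(r)f_2(r+v)dr\Big)m_n(dv).
\end{equation}
Its absolute value is at most $|k_n,l_n,m_n|_T\|f_1\|_2\|f_2\|_2$. If the sizes tend to $0$ for every $T$, we take the zero triple.

Otherwise there are $T_0$, $\eta>0$ and a subsequence with $|k_n,l_n,m_n|_{T_0}\ge\eta$. Moving positive constants into $m_n$, we may assume that $k_n$ and $l_n$ have norm $1$ in $L^2[0,T_0]$. For $T\ge T_0$ the three factors of the size are then bounded below, and their product is bounded above. So each factor is bounded.

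Along a further subsequence, $k_n\to k$ and $l_n\to l$ weakly in every $L^2[0,T]$, and $m_n\to m$ vaguely. The inner integrals in \eqref{eq: test} vanish for $v\ge T$, are equicontinuous in $v$ and converge pointwise. They therefore converge uniformly, and we can pass to the limit in \eqref{eq: test}.

The bound on the size follows from lower semicontinuity. Nonnegative nondecreasing functions form a closed convex cone in $L^2[0,T]$, so weak limits of such functions have nonnegative nondecreasing right-continuous versions.
\end{proof}

{\bf Step 1:} Proof of (a). Suppose that $G$ is a limit on $[0,4\tau]$. Lemma \ref{lem: thin} gives $R_n\to R$ on $[0,2\tau]^2$, and the convergence is bounded because $0\le R_n\le R_n(2\tau,2\tau)$ there.

Replace $k_{nj}(t)$ by $k_{nj}(t\wedge\tau)$ and restrict $m_{nj}$ to $[0,\tau]$. This does not change the sum on $[0,\tau]^2$. As in \eqref{eq: size1}, the new triples have size at most $T\,R_n(2\tau,2\tau)$ for every $T$. By Lemma \ref{lem: compact}, \eqref{eq: class} holds a.e. on $[0,\tau]^2$ with monotone triples. Both sides are right-continuous, so it holds everywhere on $[0,\tau)^2$.

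If $G$ is a limit on $[0,\infty)$, we have such a representation for each integer $\tau$. For $\tau>2T$ its triples have size at most $T\,R(2T,2T)$, by \eqref{eq: size1}. A second application of Lemma \ref{lem: compact}, as $\tau\to\infty$, gives \eqref{eq: class} on $[0,\infty)^2$.

\medskip
{\bf Step 2:} Proof of (b). Convolve $k_j$ and $m_j$ with the uniform density on $[0,\eta]$. We obtain absolutely continuous functions $k_j^\eta$ with $k^\eta_j(0)=0$, and densities $m_j^\eta$. The corresponding sum $R^\eta$ satisfies
$$
R\big((t-2\eta)^+,(s-2\eta)^+\big)\le R^\eta(t,s)\le R(t,s),
$$
so $R^\eta\to R$ locally uniformly as $\eta\to0$.

For $j\le d$, let type $j$ have baseline $nm_j^\eta$ and receive no excitation. Let type $d+j$ have no baseline and be excited only by type $j$, with kernel $n(k_j^\eta)'$. Put $Y=n^{-3/2}\sum_{j\le d}N^{d+j}$, and let $\Pi_n$ be its cluster intensity.

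An immigrant of type $j$ born at $v$ has, up to time $t$, a Poisson number of children with mean $nk_j^\eta(t-v)$. Hence, for fixed $\eta$ and $L$, the covariance of $Y$ is $R^\eta+O(n^{-1})$ uniformly on $[0,L]^2$, and $\int x(L)^3\Pi_n(dx)=O(n^{-1/2})$.

For each integer $L$ we can thus choose $\eta$, and then $n$, so that this third moment is at most $1/L$ and the covariance is within $1/L$ of $R$ on $[0,L]^2$. A Taylor expansion of the compound Poisson characteristic exponent shows that $Y-\E Y$ converges to $G$ in finite-dimensional distributions as $L\to\infty$. \qed

\subsection{Proof of Theorem \ref{th: nogo}}

Let $\mathbb C_+=\{\operatorname{Re}z>0\}$. The following lemma contains the obstruction.

\begin{lem}\label{lem: pole}
Let $\beta\in\R\setminus\mathbb Z$. There are no functions $a_j,b_j,c_j$, holomorphic in $\mathbb C_+$, such that for some finite $r$
\begin{equation}\label{eq: rank}
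\frac{w^\beta-z^\beta}{w-z}=\sum_{j=1}^ra_j(z)\,b_j(w)\,c_j(z+w),\qquad z,w\in\mathbb C_+,\ z\ne w .
\end{equation}
\end{lem}
\begin{proof}
Suppose that \eqref{eq: rank} holds. The functions $e_j(z,w)=b_j(w)c_j(z+w)$ are holomorphic on the convex domain
$$
\Omega=\{(z,w):\operatorname{Re}w>0,\ \operatorname{Re}(z+w)>0\}\supset\mathbb C_+^2 .
$$
Choose a maximal set $J$ of indices for which the Wronskian of $(e_j)_{j\in J}$ in the variable $w$ is not identically zero on $\Omega$. Let $O$ be the set of $z\in\mathbb C_+$ for which this Wronskian is not identically zero in $w$. The set $O$ is open and nonempty.

Holomorphic functions on a domain are linearly dependent exactly when their Wronskian vanishes identically. So for $z\in O$ the functions $e_j(z,\cdot)$, $j\in J$, are independent, and their span contains every $e_i(z,\cdot)$.

Let $\mathcal Lf$ be the Wronskian in $w$ of $(e_j)_{j\in J}$ and $f$. Then $\mathcal L$ is a linear differential operator in $w$, with coefficients holomorphic on $\Omega$. By \eqref{eq: rank}, for $z\in O$,
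\begin{equation}\label{eq: mono}
\mathcal L\Big[\frac{w^\beta}{w-z}\Big]=z^\beta\,\mathcal L\Big[\frac1{w-z}\Big].
\end{equation}

Fix $z_0\in O$ and a real $w>|z_0|$. Both expressions $\mathcal L[\,\cdot\,]$ in \eqref{eq: mono} are holomorphic functions of $z$ in the whole disc $|z|<w$, and \eqref{eq: mono} extends to the right half of this disc. Since $z^\beta$ has no meromorphic extension to a neighbourhood of $0$, the function $\mathcal L[1/(w-z)]$ must vanish identically in the disc.

In particular, at $z=z_0$ we have $\mathcal L[1/(w-z_0)]=0$ for all real $w>|z_0|$, and hence for all $w\in\mathbb C_+\setminus\{z_0\}$. So $1/(w-z_0)$ is a linear combination of the functions $e_j(z_0,w)$, $j\in J$. These functions are holomorphic at $w=z_0$, which is a contradiction.
\end{proof}

\begin{lem}\label{lem: infinite}
Let $H\in(0,1)$, $H\ne1/2$. Then $R_H$ is not equal a.e. on $[0,\infty)^2$ to a finite sum of kernels $[k,l,m]$ whose sizes $|k,l,m|_T$ grow at most polynomially in $T$.
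\end{lem}
\begin{proof}
Suppose that it is, and discard the triples with a zero factor. In each remaining triple the three factors of the size are bounded below for large $T$, so each grows at most polynomially. The Laplace transforms $\tilde k,\tilde l,\tilde m$ therefore converge absolutely in $\mathbb C_+$. The double Laplace transform of $[k,l,m]$ is $\tilde k(z)\tilde l(w)\tilde m(z+w)$.

On the other hand, put $\nu=2H+1$. The double transforms of $t^{2H}$, $|t-s|^{2H}$ and $(t+s)^{2H}$ are $\Gamma(\nu)$ times
$$
\frac{z^{-\nu}}{w},\qquad\frac{z^{-\nu}+w^{-\nu}}{z+w},\qquad\frac{z^{-\nu}-w^{-\nu}}{w-z},
$$
respectively. Inserting these in \eqref{eq: RH}, we obtain
$$
\int_0^\infty\!\!\int_0^\infty e^{-zt-ws}R_H(t,s)\,dsdt=\frac{\Gamma(2H+1)}{zw(z+w)}\cdot\frac{w^{2-2H}-z^{2-2H}}{w-z}.
$$
Multiplication by $zw(z+w)/\Gamma(2H+1)$ gives an identity \eqref{eq: rank} with $\beta=2-2H\notin\mathbb Z$. This contradicts Lemma \ref{lem: pole}.
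\end{proof}

Write $R(t,s)=\sigma^2(t\wedge s)+R_H(t,s)$ and $\one=\one_{[0,\infty)}$.

\medskip
{\bf Step 1:} Proof of (b). By \eqref{eq: cov}, the covariances have the form $\sum_{j\le d}[k_{nj},k_{nj},m_{nj}]$ with real $k_{nj}$. Suppose that they converge to $R$ locally uniformly. By \eqref{eq: size2}, Lemma \ref{lem: compact} applies to each term with $D(T)=\int_0^{2T}R(t,t)dt$. Hence $R$ is a.e. a sum of $d$ kernels $[k_j,k_j,m_j]$ of polynomial size. Adding $-\sigma^2(t\wedge s)=[-\sigma^2\one,\one,dv]$, we contradict Lemma \ref{lem: infinite}.

\medskip
{\bf Step 2:} Proof of (a): removing the Brownian part. Suppose that $\sigma W+S^H$ is a $d$-type homogeneous limit on some interval. By Theorem \ref{th: class}(a), \eqref{eq: class} holds on a square $[0,\tau)^2$, possibly with a smaller $\tau>0$.

The term $[k_j,k_j,m_j]$ is the distribution function of a nonnegative measure, namely the image of $m_j\otimes dk_j\otimes dk_j$ under $(v,r,r')\mapsto(v+r,v+r')$. If $H<1/2$, this already contradicts the fact that $K<0$ off the diagonal.

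Let $H>1/2$. On the square, the sum of these measures consists of $K(t,s)dtds$ and a measure carried by the diagonal. Decreasing $\tau$, we may discard the terms with $0\notin\operatorname{supp}m_j$.

For each remaining term, $dk_j$ has at most one atom in $[0,\tau)$. Indeed, two atoms $r\ne r'$ would put positive mass on the line $t-s=r-r'$ inside the square. Decreasing $\tau$ again, we may assume that no $dk_j$ has an atom in $(0,\tau)$.

We can then write $k_j=\kappa_j\one+l_j$, where $\kappa_j=k_j(0)\geq0$ and $l_j$ is nondecreasing and continuous on $(-\infty,\tau)$. The measure associated with $[\kappa_j\one,\kappa_j\one,m_j]$ is carried by the diagonal. The other three terms in the expansion of $[k_j,k_j,m_j]$ give no mass to the diagonal of the square, because $dl_j$ has no atoms in $[0,\tau)$. Comparing the off-diagonal parts, we find that on $[0,\tau)^2$
\begin{equation}\label{eq: local}
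R_H=\sum_j\Big([\kappa_j\one,l_j,m_j]+[l_j,\kappa_j\one,m_j]+[l_j,l_j,m_j]\Big).
\end{equation}
This sum involves at most $3d$ triples, all of them monotone.

\medskip
{\bf Step 3:} Proof of (a): passing to the half-line. We use the scaling $R_H(t,s)=n^{2H}R_H(t/n,s/n)$. In each triple $(k,l,m)$ of \eqref{eq: local}, replace $k$ and $l$ by $k(\cdot/n)$ and $l(\cdot/n)$, and replace $m$ by $n^{2H}$ times its image under $v\mapsto nv$. This represents $R_H$ on $[0,n\tau)^2$ by at most $3d$ monotone triples.

All the terms are nonnegative, so by \eqref{eq: size1} each triple has size at most $T\,R_H(2T,2T)$ as soon as $n\tau>2T$. Letting $n\to\infty$ and using Lemma \ref{lem: compact}, we write $R_H$ a.e. on $[0,\infty)^2$ as a sum of at most $3d$ kernels of polynomial size. This contradicts Lemma \ref{lem: infinite} and completes the proof. \qed

\begin{thebibliography}{00}

\bibitem{BDHM13} Bacry, E., Delattre, S., Hoffmann, M., Muzy, J.-F. (2013) {\it Some limit theorems for Hawkes processes and application to financial statistics}, Stochastic Processes and their Applications, 123, 2475-2499.

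\bibitem{BM16} Bacry, E., Muzy, J.-F. (2016) {\it First- and second-order statistics characterization of Hawkes processes and non-parametric estimation}, IEEE Transactions on Information Theory, 62, 2184-2202.

\bibitem{BGT04} Bojdecki, T., Gorostiza, L., Talarczyk, A. (2004) {\it Sub-fractional Brownian motion and its relation to occupation times}, Statistics and Probability Letters, 69, 405-419.

\bibitem{BM01} Br\'emaud, P., Massouli\'e, L. (2001) {\it Hawkes branching point processes without ancestors}, Journal of Applied Probability, 38, 122-135.

\bibitem{CCK} Cai, C., Chigansky, P., Kleptsyna, M. (2016) {\it Mixed Gaussian processes: a filtering approach}, Annals of Probability, 44, 3032-3075.

\bibitem{CWX} Cai, C., Wang, Q., Xiao, W. (2018) {\it Mixed sub-fractional Brownian motion and drift estimation of related Ornstein-Uhlenbeck process}, arXiv:1809.02038.

\bibitem{CC98} Carmona, P., Coutin, L. (1998) {\it Fractional Brownian motion and the Markov property}, Electronic Communications in Probability, 3, 95-107.

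\bibitem{Ch01} Cheridito, P. (2001) {\it Mixed fractional Brownian motion}, Bernoulli, 7, 913-934.

\bibitem{Dy80} Dynkin, E. B. (1980) {\it Markov processes and random fields}, Bulletin of the American Mathematical Society, 3, 975-999.

\bibitem{EFR18} El Euch, O., Fukasawa, M., Rosenbaum, M. (2018) {\it The microstructural foundations of leverage effect and rough volatility}, Finance and Stochastics, 22, 241-280.

\bibitem{Fe71} Feller, W. (1971) {\it An introduction to probability theory and its applications}, Vol. II, Second edition, Wiley.

\bibitem{GZ18} Gao, X., Zhu, L. (2018) {\it Functional central limit theorems for stationary Hawkes processes and application to infinite-server queues}, Queueing Systems, 90, 161-206.

\bibitem{GK70} Gohberg, I., Krein, M. (1970) {\it Theory and applications of Volterra operators in Hilbert space}, American Mathematical Society.

\bibitem{HO74} Hawkes, A., Oakes, D. (1974) {\it A cluster process representation of a self-exciting process}, Journal of Applied Probability, 11, 493-503.

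\bibitem{HX24} Horst, U., Xu, W. (2024) {\it Functional limit theorems for Hawkes processes}, arXiv:2401.11495.

\bibitem{JR16} Jaisson, T., Rosenbaum, M. (2016) {\it Rough fractional diffusions as scaling limits of nearly unstable heavy tailed Hawkes processes}, Annals of Applied Probability, 26, 2860-2882.

\bibitem{Ka02} Kallenberg, O. (2002) {\it Foundations of modern probability}, Second edition, Springer.

\bibitem{LS89} Liptser, R., Shiryaev, A. (1989) {\it Theory of martingales}, Kluwer.

\bibitem{MORS26} Muhle-Karbe, J., Ouazzani Chahdi, Y., Rosenbaum, M., Szymanski, G. (2026) {\it A unified theory of order flow, market impact, and volatility}, preprint.

\bibitem{RC26} Ramirez-Gonzalez, J. H., Cuba, E. (2026) {\it Markovian lifts and multifactor approximations for weighted sub-fractional Brownian motion}, arXiv:2611.03926.

\bibitem{RSS16} Roueff, F., von Sachs, R., Sansonnet, L. (2016) {\it Locally stationary Hawkes processes}, Stochastic Processes and their Applications, 126, 1710-1743.

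\bibitem{SX25} Szymanski, G., Xu, W. (2025) {\it Mean-field limits for nearly unstable Hawkes processes}, arXiv:2501.11648.

\end{thebibliography}
\end{document}
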